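# On the Preview Time Needed to Avoid Box Obstacles for Systems in Brunovsky Canonical Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n$-dimensional single-input system in Brunovsky canonical form with a polytopic disturbance set and a hyperbox safe set. Liu and Ozay showed that if some finite preview of the disturbance yields a nonempty controlled invariant set, then $n$ steps of preview do. We study how far this bound extends when box obstacles are cut out of the safe set. If the disturbance set is a hyperbox, the bound survives one obstacle, but for every sufficiently large fixed number of obstacles the worst-case preview time is $2^{2^{\Theta(n)}}$. If the disturbance set may be a parallelogram, a single obstacle rules out every computable bound, and it is undecidable whether any finite preview suffices. The last two statements hold for one fixed system, of very large dimension, in which only the obstacle varies.

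## I. Introduction

A controller with preview sees the next $p$ values of the disturbance before it acts. Preview can make an impossible safety task possible, but each additional step enlarges the space in which invariant sets must be computed. A designer who has found no invariant set for $p=0,1,\dots,P$ would therefore like to know when to stop trying.

Liu and Ozay [1] answer this question for systems in Brunovsky canonical form with a hyperbox safe set and any polytopic disturbance set. Their closed-form solution shows that one can stop at $p=n$, the state dimension. In their ten-dimensional example, the largest tolerable disturbance is already constant from $p=6$ on. We ask what remains of these conclusions when the system must also avoid box-shaped obstacles.

Later work has quantified the value of preview for convex problems. For linear systems with convex compact constraints, the safety regret decays exponentially in $p$ under stabilizability and interior-point assumptions [2]. That analysis starts from a preview time at which an invariant set already exists. For quadratic costs, convergence to the noncausal performance is established in [3], [4]. As for lower bounds, Example 2 of [1] is a scalar system with pole $a>1$, input bound $\beta$ and disturbance bound $\gamma$ that needs $p\ge 1+\log(\gamma/\beta)/\log a$. This is unbounded, but easily computed from the data. Without disturbances, unions of boxes in Brunovsky coordinates admit finite abstractions [5], so one might expect box obstacles to be harmless.

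More is known in reactive synthesis. For specifications given by deterministic finite automata, bounded lookahead suffices [6], and exponential lookahead is sufficient and sometimes necessary [7]. Succinct logical specifications need more [8]. For context-free specifications, the problem is undecidable and the lookahead has no elementary bound [9]. These lower bounds use the control structure of an automaton or a formula. Likewise, the undecidability of hybrid systems uses mode switching [10]. In our setting the dynamics are linear, the state forgets everything after $n$ steps, and in the main theorem the only nonconvexity is one box.

Let $p^*$ be the least preview time for which a nonempty controlled invariant set exists. Our contributions are the following worst-case values of $p^*$, among single-input instances where it is finite.

| Number of obstacles | Hyperbox disturbance set | Polytopic disturbance set |
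|---|---|---|
| $0$ | $n$ (from [1]) | $n$ (from [1]) |
| $1$ | $n$ (Theorem 1) | no computable bound, for one large fixed $n$ (Theorem 4) |
| any large constant | $2^{2^{\Theta(n)}}$ (Theorems 2, 3) | as for one obstacle |

Several ingredients are borrowed. The pumping argument for Theorem 2 follows [6], [7]. The "bad pairs" in Theorem 3, and the device of making the controller predict a distant letter, come from [7]; see also [8]. Tying lookahead to the halting of a counter machine follows [9], and storing a counter as a negative power of two is standard [10]. The main new tool is Lemma 4, which merges any finite family of orthant obstacles into one box at the cost of one more disturbance channel.

Section II gives the definitions. Section III treats hyperbox disturbance sets, Section IV treats polytopic ones, and Section V concludes. The proofs are in the Appendix.

**Notation:** A *hyperbox* is a product of compact intervals, possibly degenerate. An *obstacle* is a product of bounded open intervals. The $j$th factor of such a set $B$ is $B_j$. Inequalities between vectors are entrywise.

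## II. Preliminaries

We number the coordinates from the input end, which reverses the order used in [1]. The system is

$$x_0(t+1)=u(t)+d_0(t),\qquad x_j(t+1)=x_{j-1}(t)+d_j(t)\quad(1\le j<n),\tag{1}$$

or $x(t+1)=f(x(t),u(t),d(t))$ for short. The input $u(t)\in\mathbb R$ is unconstrained, and $d(t)$ lies in a polytope $D\subset\mathbb R^n$. The state must stay in a safe set $X$. Our theorems concern safe sets

$$X=B\setminus(O^1\cup\dots\cup O^k),\tag{2}$$

where $B$ is a hyperbox and $O^1,\dots,O^k$ are obstacles.

**Definition 1.** A set $C\subseteq X\times D^p$ is *controlled invariant with $p$-step preview* if for each $(x,d^1,\dots,d^p)\in C$ there is a $u$ such that $(f(x,u,d^1),d^2,\dots,d^{p+1})\in C$ for all $d^{p+1}\in D$. The union of all such sets is $C_{max,p}$.

**Definition 2.** The *minimal preview time* $p^*$ is the least $p$ with $C_{max,p}\neq\emptyset$, or $\infty$ if there is none.

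By Theorem 1 of [1], $C_{max,p}$ is nonempty for all $p\ge p^*$. If $p^*$ is finite, then any critical preview time in the sense of [1] is at least $p^*$.

For $t>j$, iterating (1) gives

$$x_j(t)=u(t-1-j)+\sum_{i=0}^{j}d_i(t-1-j+i).\tag{3}$$

In particular, the initial state is irrelevant from time $n$ on. A *$p$-controller* is a rule that determines $u(t)$ from $t$ and $d(0),\dots,d(t+p-1)$. It is *eventually safe* if there is a $t_0\ge n$ such that $x(t)\in X$ for all $t\ge t_0$ and all disturbance sequences.

**Lemma 1.** *For any safe set $X$, $C_{max,p}\ne\emptyset$ if and only if an eventually safe $p$-controller exists.*

We use this equivalence throughout.

## III. Hyperbox Disturbance Sets

As observed in [1], the input $u(\tau)$ travels along the state vector and meets exactly the disturbance entries

$$\delta(\tau)=\big(d_0(\tau),d_1(\tau+1),\dots,d_{n-1}(\tau+n-1)\big).$$

With $\Delta_j(\delta)=\delta_0+\dots+\delta_j$, we have $x_j(\tau+1+j)=u(\tau)+\Delta_j(\delta(\tau))$. Call $u$ *admissible for $\delta$* if $u+\Delta_j(\delta)\in B_j$ for all $j$.

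When $D$ is a hyperbox, the vectors $\delta(0),\delta(1),\dots$ range over $D$ independently. A single obstacle can then be avoided only if one fixed coordinate can always avoid it.

**Theorem 1.** *Let $D$ be a hyperbox and $X=B\setminus O$. Suppose there is an index $j$ such that every $\delta\in D$ has an admissible $u$ with $u+\Delta_j(\delta)\notin O_j$. Then $p^*\le n$. If there is no such index, then $p^*=\infty$.*

**Example 1.** Let $B=[-1,1]^{n-1}\times\{0\}$ and $D=\{0\}^{n-1}\times[-1,1]$, and let $O$ be disjoint from $B$. Safety forces $u(t)=-d_{n-1}(t+n-1)$, and this input is safe. Hence the value $p^*=n$ is attained. ∎

With several obstacles, different coordinates can share the work. The division of work must be planned ahead, but only boundedly far.

**Theorem 2.** *Let $D$ be a hyperbox and let $X$ be as in (2). If $p^*$ is finite, then*

$$p^*<n+2\cdot 2^{4^{k(n-1)}}.$$

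The doubly exponential growth is unavoidable, even for a scalar disturbance acting on one coordinate and bounded integer data.

**Theorem 3.** *There is an absolute constant $k_0$ with the following property. For each $n\ge4$, let $D=\{0\}^{n-1}\times[-8,8]$. There is a safe set (2) with $k_0$ obstacles, whose interval endpoints are all integers in $[-1,6421]$, such that*

$$(n-2)\,2^{2^{n-2}}<p^*\le(n-2)\,2^{2^{n-2}}+n.$$

Thus, for each fixed $k\ge k_0$ and hyperbox $D$, the largest finite value of $p^*$ is $2^{2^{\Theta(n)}}$.

In the construction, the disturbance spells out a list of $(n-2)$-bit numbers followed by one of two end marks. The controller must bet on the end mark when the list begins. It is released from the bet only by exhibiting two equal numbers with no larger number between them. Such a pair always appears in a long enough list, but it can be postponed for a doubly exponential time.

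## IV. Polytopic Disturbance Sets

Without obstacles, the nonemptiness criterion of [1] depends on $D$ only through its bounding box. With one obstacle, the shape of $D$ becomes decisive.

A *two-counter machine* has finitely many control states and two nonnegative integer counters. Each step is determined by the control state and by which counters are zero. It updates the control state and changes each counter by $-1$, $0$ or $1$. By Minsky's theorem [11, Ch. 14], there is such a machine $\mathcal M$ for which it is undecidable, given $N\ge1$, whether $\mathcal M$ halts when started with counters $(N,0)$. Fix this machine, and let $T(N)\le\infty$ be the number of steps it takes.

**Theorem 4.** *There are absolute constants $n_0$ and $C_0$ with the following property. For each integer $\Lambda\ge1$ there are a matrix $E\in\mathbb Z^{n_0\times2}$, a hyperbox $B\subset\mathbb R^{n_0}$, and a computable sequence of rational obstacles $O(N)$, $N\geq 1$, such that the minimal preview time $p^*(c)$ for $D=E[-c,c]^2$ and $X=B\setminus O(N)$ satisfies*

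$$p^*(c)=0\quad\text{for }0\le c\le\tfrac34,\qquad T(N)\le p^*(c)\le C_0\,(T(N)+1)\quad\text{for }1\le c\le\Lambda.$$

*In particular, $p^*(1)=\infty$ exactly when $T(N)=\infty$.*

As in Section V-A of [1], define the *disturbance tolerance* $c_p=\sup\{c: p^*(c)\le p\}$.

**Corollary 1.** *For the instances of Theorem 4, with any fixed $\Lambda\ge2$:*

1. *It is undecidable whether $p^*(1)$ is finite.*
2. *No total computable function of the instance bounds $p^*(1)$ whenever $p^*(1)$ is finite.*
3. *We have $c_p\in[\frac34,1]$ for $p<T(N)$, and $c_p\ge\Lambda$ for $p\ge C_0(T(N)+1)$. No algorithm distinguishes $\lim_p c_p\le1$ from $\lim_p c_p\ge\Lambda$.*

So an arbitrarily long stretch of nearly constant tolerance can be followed by an arbitrarily large gain. We build the instances in three steps. Write $T=T(N)$.

### A. Checking a computation with one linear filter

Represent the counter values $(N_1,N_2)$ by four registers

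$$(y_0,y_1,y_2,y_3)=(2^{-N_1},-2^{-N_1},2^{-N_2},-2^{-N_2}).$$

A step of $\mathcal M$ multiplies $y_r$ by $\kappa_{j_r}$ for some $j_r\in\{0,1,2\}$, where $(\kappa_0,\kappa_1,\kappa_2)=(1,2,\frac12)$.

Let $z(i)$ be a real signal indexed by *rounds* $i$, with $z(i)=0$ for $i<0$. Put

$$\rho(i)=z(i)-z(i-38)-z(i-39)-z(i-40)-2z(i-41)-\tfrac12z(i-42).\tag{4}$$

The points $0,\pm2^{-N},\pm\frac34,\pm1,\pm2$ cut the line into ten closed cells. A *report* is a pair $(I_z,I_\rho)$, where $I_z$ is a cell and $I_\rho$ is $(-\infty,0]$ or $[0,\infty)$. It is *valid* in round $i$ if $z(i)\in I_z$ and $\rho(i)\in I_\rho$. It *certifies* an inequality that holds on all of $I_z\times I_\rho$. Its *sign* is $+$ if $I_z\subseteq[0,\infty)$, and $-$ otherwise.

The *checker* reads one report per round and cuts the rounds into *episodes*. In each episode it simulates $\mathcal M$ from the start. An episode is divided into frames $s=0,1,\dots$, one per machine step, each with slots $0,\dots,79$. Register $r$ has the *home slot* $10r+2$ and the *transit slot* $10r+42+j_r$. The remaining slots are *blank*. The checker applies three tests.

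- **(T1)** In every slot, $|z|\le2$ is certified. In a blank slot, $z\ge0$ is certified.
- **(T2)** In the home slot of register $r$ in frame $0$, it is certified that $z$ is at least the initial value of $y_r$. In every other home or transit slot, $\rho\ge0$ is certified.
- **(T3)** In slot $32$, the control state is not halting, and each counter has a verdict. The verdict is "nonzero" if $z\le\frac34$ was certified in this frame's home slot of the counter's positive register. Failing that, it is "zero" if $z\le-\frac34$ was certified in the home slot of its negative register.

The verdicts determine the machine step, and hence the $j_r$, before any transit slot is reached. An episode ends with the first round in which a test fails, and the next round starts a new episode. The checker is a finite automaton. If cells are named by their order on the line, it does not depend on $N$.

**Lemma 2.**

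*(a) If all reports are valid, no episode has more than $80(T+1)$ rounds.*

*(b) For each integer $s$ with $0\le s\le T$, there is a word of $80s$ values in $(-2,2)$ such that an episode in which $z$ begins with this word passes all tests in its first $80s$ rounds, whichever valid reports are used.*

### B. A safe set whose obstacles are orthants

A *symbol* consists of a report, the state of the checker before reading it, and a *bet* in $\{+,-\}$. Number the symbols $1,\dots,H-1$. A pair $(\gamma',\gamma)$ of consecutive symbols is *legal* if both of the following hold:

- The checker state in $\gamma$ follows from the state and report in $\gamma'$.
- If $\gamma'$ ends an episode, its bet equals the sign of its report. Otherwise $\gamma'$ and $\gamma$ carry the same bet.

Consider (1) in dimension $133$ with $d=E^\circ w$ and $w\in[-c,c]$. The nonzero entries of $E^\circ$ are

$$E^\circ_6=3,\qquad E^\circ_9=12,\qquad E^\circ_{12}=E^\circ_{15}=E^\circ_{18}=6,\qquad E^\circ_{132}=-6.$$

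Let the safe set $X^\circ$ be the union of the following *pieces*, each a product of closed intervals. Coordinates that are not mentioned are free.

- *Phase $0$.* For each legal pair $(\gamma',\gamma)$, where $\gamma$ has report $(I_z,I_\rho)$, take the piece
$$(x_0,\dots,x_5)=(H,\gamma,-\gamma,H,\gamma',-\gamma'),\qquad x_6\in H+I_z,\qquad x_{132}\in H-2I_\rho.$$
- *Phase $\phi\in\{1,2\}$.* Take the piece with $x_\phi=x_{\phi+3}=H$ and $|x_j|\le H-1$ for the other $j\le5$.

**Lemma 3.** *For every $c\ge1$, the minimal preview time $p^\circ(c)$ of this system satisfies $240T\le p^\circ(c)\le240(T+1)$. Moreover, the complement of $X^\circ$ is a finite union of orthants*

$$U^q=\{x:\varepsilon_qx_j<\theta_{q,j}\text{ for all }j\in J_q\},\qquad q=1,\dots,k.\tag{5}$$

*Here $k$, the signs $\varepsilon_q=\pm1$ and the nonempty sets $J_q$ do not depend on $N$. The thresholds are rational, computable from $N$, and satisfy $|\theta_{q,j}|\le H+2$.*

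### C. Merging the orthants into one obstacle

**Lemma 4.** *Consider (1) in dimension $\nu$ with disturbance set $E^\circ[-c,c]$, where $E^\circ\in\mathbb Z^\nu$ is nonzero and $E^\circ_0=0$. Let $H$ be a positive integer. Let the safe set $X^\circ\subseteq\{|x_0|\le H\}$ be the complement of a union of $k$ orthants (5) with $|\theta_{q,j}|\le H+2$, and let $p^\circ(c)$ be the minimal preview time.*

*For each integer $\Lambda\ge1$, one can construct an integer matrix $E$ with two independent columns, a hyperbox $B$ and one obstacle $O$ such that, for $D=E[-c,c]^2$ and $X=B\setminus O$,*

$$p^*(c)=0\quad\text{for }0\le c\le\tfrac34,\qquad p^\circ(1)\le p^*(c)\le2^{k+1}p^\circ(\Lambda)+2\quad\text{for }1\le c\le\Lambda.$$

*The new dimension depends only on $\nu$, $k$ and the $J_q$. Neither $E$ nor $B$ depends on the thresholds.*

The new system interleaves many copies of the old one. Its state lies in $O$ only when $k$ different copies lie in $U^1,\dots,U^k$ respectively. The second disturbance channel can force a copy into an orthant by overpowering its input, so the environment can test any one orthant by forcing the other $k-1$.

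It must not be able to force all $k$. For this reason the same channel also feeds extra coordinates, which leave the obstacle if it tries. This coupling between coordinates is impossible when $D$ is a hyperbox, in agreement with Theorem 1.

## V. Conclusion

For single-input systems in Brunovsky canonical form, the bound $p^*\le n$ on a finite minimal preview time extends to one box obstacle when the disturbance set is a hyperbox. Allowing a large constant number of obstacles makes the bound doubly exponential. Allowing a parallelogram as the disturbance set leaves no computable bound.

We have not optimized $k_0$ or $n_0$, and both are very large. We do not know the worst case for two obstacles with a hyperbox disturbance set, or for one obstacle with a scalar disturbance. Our lower bounds use nonconvex safe sets and make no claim about convex ones.

## Appendix

### Proof of Lemma 1

Given an eventually safe $p$-controller, collect the tuples $(x(t),d(t),\dots,d(t+p-1))$ over all $t\ge t_0$ and all disturbance sequences. This set is nonempty. It is controlled invariant: at any tuple, apply the input that the controller uses after some history producing that tuple.

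Conversely, fix a point of $C_{max,p}$ and a feedback that keeps this set invariant. Simulate the feedback from that point, with the first $p$ disturbances replaced by those stored in the point, and apply the simulated inputs. By (3), the true and simulated states agree for $t\ge p+n$. ∎

### Proof of Theorem 1

Suppose the index $j$ exists. With $n$-step preview, $\delta(\tau)$ is known at time $\tau$. Choose an admissible $u(\tau)$ with $u(\tau)+\Delta_j(\delta(\tau))\notin O_j$. Then $x(t)\in B$ and $x_j(t)\notin O_j$ for all $t\ge n$.

Otherwise, for each $j$ there is a $\delta^j\in D$ all of whose admissible inputs satisfy $u+\Delta_j(\delta^j)\in O_j$. Suppose some controller is eventually safe, and fix $t\ge t_0+n$. Since $D$ is a hyperbox, there is a disturbance sequence with $\delta(t-1-j)=\delta^j$ for all $j$. The inputs $u(t-1-j)$ are admissible because the state stays in $B$. Hence $x(t)\in O$, a contradiction. ∎

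### Proof of Theorem 2

Put $\operatorname{cov}(u,\delta)=\{(i,j):u+\Delta_j(\delta)\notin O^i_j\}$. Let $Q$ be the family of all subsets of $\{1,\dots,k\}\times\{0,\dots,n-2\}$. Write $q\xrightarrow{\delta}q'$ if some $u$ admissible for $\delta$ satisfies

$$(i,0)\in q\cup\operatorname{cov}(u,\delta)\ \text{ for all }i,\qquad q'=\{(i,j):(i,j+1)\in q\cup\operatorname{cov}(u,\delta)\}.$$

Along a trajectory, for $\tau\ge n$, define

$$q(\tau)=\{(i,j):(i,j+l)\in\operatorname{cov}(u(\tau-l),\delta(\tau-l))\text{ for some }l\ge1\}.\tag{6}$$

Then $x(\tau+1)\notin O^i$ if and only if $(i,0)\in q(\tau)\cup\operatorname{cov}(u(\tau),\delta(\tau))$. So a trajectory that is safe from time $t_0$ satisfies $q(\tau)\xrightarrow{\delta(\tau)}q(\tau+1)$ for $\tau\ge t_0$. Conversely, take any infinite path labeled by the $\delta(\tau)$ and apply the inputs witnessing its transitions. After $n$ steps the path agrees with (6), so the trajectory is safe from then on.

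A word $W$ over the alphabet $D$ induces a relation $R_W\subseteq Q\times Q$, consisting of the endpoint pairs of paths labeled $W$. There are at most $K=2^{|Q|^2}=2^{4^{k(n-1)}}$ relations. Hence a word $W$ of length $K$ has two prefixes with the same relation. Repeating the part between them gives a word $W^*$ of length at least $p^*$ with $R_{W^*}=R_W$. Fix one such $W^*$ for each $W$.

Cut the true sequence $\delta(0),\delta(1),\dots$ into words $W_1,W_2,\dots$ of length $K$. Simulate an eventually safe $p^*$-controller on $W_0W_1^*W_2^*\cdots$, where $W_0$ is a fixed word of length $t_0$. Because $D$ is a hyperbox, this defines a disturbance sequence in $D$, once the entries $d_j(t)$ with $t<j$ are fixed arbitrarily. In that sequence, $d(0),\dots,d(t)$ are determined by the first $t+1$ letters.

Let $q_0$ and $q_i$ be the values of (6) in the simulation after $W_0$ and after $W_i^*$. Then $(q_{i-1},q_i)\in R_{W_i^*}=R_{W_i}$. Since $W_{i+1}^*$ has length at least $p^*$, the value $q_i$ depends only on $W_1,\dots,W_{i+1}$.

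With preview $2K+n-1$, both $W_i$ and $W_{i+1}$ are known when $W_i$ begins. The controller can therefore select a path from $q_{i-1}$ to $q_i$ labeled $W_i$ and apply its inputs. These paths join into an infinite path, so the controller is eventually safe. ∎

### Proof of Theorem 3

Let $m=n-2$ and $L=2^{2^m}$.

*Bad pairs* [7, proof of Theorem 3.1]. A bad pair in a list consists of two equal entries with no larger entry between them. In a list without a bad pair, the largest value occurs once. By induction, such a list over $v$ values has length at most $2^v-1$. This length is attained by the list $Z_v$, where $Z_0$ is empty and $Z_{v+1}=Z_v,v,Z_v$. Thus every list of $L$ numbers with $m$ bits has a bad pair, and some list of $L-1$ such numbers has none.

*Symbols.* The *letters* are the digits $0,1$ and the end marks $\#_0,\#_1$. In this proof, a symbol is a tuple $\gamma=(a,\mu,g,e,\sigma,b)$. Here $a$ is a letter and $\sigma\in\{1,\dots,5\}$ is a stage. The other components are bits: a block marker $\mu$, a stored digit $g$, a comparison flag $e$ and a bet $b$. Number the symbols $1,\dots,320$.

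One prime denotes the previous symbol, and two primes the symbol $m$ steps earlier. A triple $(\gamma'',\gamma',\gamma)$ is *legal* if it obeys the following rules.

- **(R1)** If $a=\#_v$, then $\mu=0$. If in addition $a'$ is a digit, then $b'=v$ or $\sigma'=5$.
- **(R2)** If $a$ is a digit and $a'$ is not, then $\mu=1$ and $\sigma\le2$.
- **(R3)** If $a$ and $a'$ are digits, then $b=b'$ and $\mu\le\mu''$. Moreover, $\sigma=\sigma'$ when $\mu=0$, and the pair $\sigma'\sigma$ is one of $11,12,23,24,33,34,45,55$ when $\mu=1$.
- **(R4)** If $a$ is a digit, then $g=a$ when $\sigma\in\{2,4\}$, $g=g''$ when $\sigma\in\{3,4\}$, and $a+e\le g+2(1-\mu)e'$ when $\sigma=3$.

*Safe set.* Assign to the four letters the intervals $I_a=[-8,-4],[-4,0],[0,4],[4,8]$. From $B=[0,6420]^n$, remove the states for which at least one of the following holds:

1. $x_0\notin\bigcup_\gamma[20\gamma-1,20\gamma+1]$.
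2. $x_{m+1}\notin\bigcup_\gamma(20\gamma+I_{a(\gamma)})$, where $a(\gamma)$ is the letter of $\gamma$.
3. $|x_m-20\gamma''|<2$, $|x_1-20\gamma'|<2$ and $|x_0-20\gamma|<2$ for some illegal triple.

Using $-1$ and $6421$ as the missing endpoints, this takes a number $k_0\le642+320^3$ of obstacles that does not depend on $n$.

On an eventually safe trajectory, each late input $u(\tau)$ is within $1$ of $20\gamma(\tau)$ for a unique symbol $\gamma(\tau)$. The triples $(\gamma(\tau-m),\gamma(\tau-1),\gamma(\tau))$ are legal. Put $z(\tau)=d_{m+1}(\tau+m+1)$. If $z(\tau)$ is the midpoint of $I_a$, condition 2 forces $\gamma(\tau)$ to carry the letter $a$.

*Lower bound.* Take an eventually safe $p$-controller. Starting at a late time, force the following letters: $m$ end marks; then a list of $L-1$ numbers without a bad pair, written in blocks of $m$ digits with the most significant digit first; then $\#_v$. Let $\tau_1$ be the time of the first digit.

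By (R1) and $\mu\le\mu''$, the marker is $0$ at every digit that does not start a block. If it is $1$ at a block start, then it is $1$ at all earlier block starts.

Suppose stage $5$ is reached within the list. By (R2) and (R3), the stage is constant on each earlier block, and these stages read $1,\dots,1,2,3,\dots,3,4$, possibly with no $1$ or no $3$. By (R4), all blocks in stages $2,3,4$ store the same number in $g$. The blocks in stages $2$ and $4$ equal that number.

A block in stage $3$ cannot exceed the stored number. Indeed, (R4) forces $e=0$ from the block start for as long as $a=g$, and then it excludes a first difference with $a=1$, $g=0$. So the list has a bad pair, a contradiction.

Stage $5$ is therefore not reached, and (R1) and (R3) give $b(\tau_1)=v$. Thus $u(\tau_1)$ depends on $v$. The disturbance sequences for $v=0$ and $v=1$ first differ at time $\tau_1+m(L-1)+m+1$. Hence $p\ge mL+2$.

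*Upper bound.* The controller picks by a fixed rule a letter $a(\tau)$ with $z(\tau)\in I_{a(\tau)}$, and applies $u(\tau)=20\gamma(\tau)$. With preview $mL+n$, it knows the letters at times $\tau,\dots,\tau+mL$ at time $\tau$. It sets $\mu=1$ exactly at positions $0,m,2m,\dots$ of each maximal run of digits. When a run begins, there are two cases.

If an end mark is visible, the controller bets on the first one and stays in stage $1$.

Otherwise, it finds a bad pair among the first $L$ blocks and bets $0$. It uses stage $1$ before the pair, stages $2$ and $4$ on its two blocks, stage $3$ between them, and stage $5$ afterwards. In stages $2,3,4$ it stores the repeated number in $g$. In stage $3$ it sets $e=1$ exactly when the part of the block read so far is smaller than the corresponding part of the stored number. The run has more than $mL$ digits, so stage $5$ is reached before any end mark.

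Set all unspecified components arbitrarily. Then (R1)–(R4) hold for all $\tau\ge m$, and the controller is eventually safe. ∎

### Proof of Lemma 2

We first identify the five past values that enter (4).

- At the transit slot $10r+42+j_r$, they lie in slots $10r,\dots,10r+6$ of the same frame. One is the home slot of register $r$, with lag $40+j_r$ and weight $\kappa_{j_r}$. The others are blank.
- At the home slot of register $r$ in the next frame, they lie in slots $10r+40,\dots,10r+44$ of the present frame. One is the transit slot, with lag $40-j_r$ and weight $1$. The others are blank.

In particular, every tested value of $\rho$ depends only on the current episode.

(a) We claim that, as long as the tests are passed, the value in each home slot of frame $s$ is at least the true register value $y_r$ after $s$ machine steps, and the checker has the true control state. For $s=0$ this follows from (T2).

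Assume the claim for $s$, and consider a counter with value $v$. The verdict "nonzero" implies $2^{-v}\le\frac34$, and the verdict "zero" implies $-2^{-v}\le-\frac34$. So the verdicts are correct, and the checker performs the true step.

Blank values are nonnegative and all five weights are positive. Hence $\rho\ge0$ implies that the transit value is at least $\kappa_{j_r}y_r$, and then that the next home value is at least $\kappa_{j_r}y_r$. This proves the claim. If $T$ is finite, the episode therefore ends in frame $T$ at the latest, by (T3).

(b) Lay out $s$ frames according to the true computation, and let $\epsilon>0$. Put $z=\epsilon$ in blank slots and $z=y_r+\epsilon$ in the home slots of frame $0$. Determine the other home and transit values by $\rho=\epsilon$. As $\epsilon\to0$, the finitely many home and transit values tend to true register values, which lie in $[-1,1]$.

For small $\epsilon$, all inequalities in (T1) and (T2) hold strictly, as does the inequality for each correct verdict. Every valid report then certifies these inequalities. By the proof of (a), no wrong verdict is certified. The control state is not halting in frames $0,\dots,s-1$, so all tests are passed. ∎

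### Proof of Lemma 3

Suppose that $x_0=H$ at the times $t_i=t_*+3i$, and put $z(i)=3w(t_i-1)$. Formula (3) and the choice of $E^\circ$ give

$$x_6(t_i)=H+z(i),\qquad x_{132}(t_i)=H-2\rho(i),\tag{7}$$

provided that this pattern of $x_0$ has held since time $t_i-132$.

*Upper bound.* Let $T<\infty$ and $t_i=3i+3$. The controller selects valid reports by a fixed rule and runs the checker on them. Throughout each episode, it bets on the sign of that episode's last report. This defines symbols $\gamma(i)$ whose consecutive pairs are legal.

It applies the inputs $-\gamma(i),\gamma(i),H$ at times $3i,3i+1,3i+2$. By Lemma 2(a), $\gamma(i)$ depends on $w$ only up to time $3i+240(T+1)-1$. By (7), the state lies in $X^\circ$ at all late times. Hence $p^\circ(c)\le240(T+1)$.

*Lower bound.* Take an eventually safe $p$-controller. From time $t_0$ on, the state has a unique phase. The phase advances by one modulo $3$ at each step, because the first six coordinates are undisturbed.

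Set $w=0$ up to time $t_0+p$, which fixes the phase at time $t_0$. Choose a time $t_*\ge t_0+p+133$ of phase $0$, and let round $i$ correspond to time $t_*+3i$. For $i\geq 0$, the symbols $\gamma(i)=x_1(t_*+3i)$ form legal pairs, and their reports are valid by (7).

Fix an integer $s\le T$. Set $z(0)=3$, let $z(1),\dots,z(80s)$ be the word from Lemma 2(b), and set $z(80s+1)=\pm3$. Let $w$ vanish at all other times. Then $|w|\le1$.

Test (T1) fails in round $0$, whatever the checker state. So an episode starts in round $1$, and it ends in round $80s+1$. By legality, the bet in $\gamma(1)$ is the sign of $z(80s+1)$. But $\gamma(1)=u(t_*+1)$, and the two disturbance sequences first differ at time $t_*+240s+2$. Hence $p\ge240s+2$. Since $s\le T$ was arbitrary, this also covers $T=\infty$.

*Orthants.* Let $x^-\le x^+$ be points of $X^\circ$. They have the same phase, since $H$ is the largest value allowed in the first six coordinates and its positions identify the phase. In phase $0$ they also have the same symbols, since each symbol appears with both signs. So they lie in the same piece, and so does every point between them.

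Consequently, $x\notin X^\circ$ if and only if $x$ is below no point of $X^\circ$ or above no point of $X^\circ$. The first condition says that, for each piece, $x$ exceeds one of its finite upper endpoints. Selecting one such endpoint from each piece gives an orthant with $\varepsilon_q=-1$, and the first condition describes the union over all selections. The second condition gives orthants with $\varepsilon_q=1$ in the same way.

Which endpoints are finite does not depend on $N$. All finite endpoints are computable rationals of absolute value at most $H+2$. ∎

### Proof of Lemma 4

*Construction.* Put

$$h=2^{k+1},\quad L=h\nu,\quad G=\Lambda\|E^\circ\|_1+H+3,\quad Z=8kG,\quad V=Z-G.$$

List as $f_1,\dots,f_S$ all *selections*, that is, maps $f$ with $f(q)\in J_q$ for $q=1,\dots,k$. Define

$$R_0=V+\Lambda Z+G,\qquad K_s=4R_{s-1},\qquad R_s=R_{s-1}+k\Lambda K_s\quad(1\le s\le S).$$

The new system has dimension $n=1+(S+1)L$. In this proof its coordinates are numbered $-1,0,\dots,n-2$, so the input enters coordinate $-1$. Put $e_s=(s+1)L-1$ for $0\le s\le S$. The disturbance is $E(w,\omega)$ with $|w|,|\omega|\le c\le\Lambda$, where $E$ has only the following entries:

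- $w$ enters coordinate $hj$ with coefficient $E^\circ_j$, for $1\le j<\nu$.
- $\omega$ enters coordinate $0$ with coefficient $Z$.
- $\omega$ enters coordinate $e_s-hf_s(q)-2^q$ with coefficient $-\varepsilon_qK_s$, for all $s\ge1$ and all $q$.

The coordinates in the last item are distinct, and those for a given $s$ lie in $(e_{s-1},e_s]$. The two columns of $E$ are independent, so previewing $d$ is the same as previewing $(w,\omega)$.

Let $B=[-V,V]\times[-R_S,R_S]^{n-1}$. Let $O$ be the set of points of $(-R_S-1,R_S+1)^n$ that satisfy

$$\varepsilon_qx_{hj+2^q}<\theta_{q,j}\qquad\text{for all }q\text{ and all }j\in J_q,\tag{8}$$

$$x_{e_s}<K_s\left(k-\tfrac12\right)\qquad\text{for }s=1,\dots,S.\tag{9}$$

Each inequality involves one coordinate, so $O$ is a single obstacle.

*The interleaved copies.* Put $\xi_j(t)=x_{hj}(t)$ for $0\le j<\nu$. Then

$$\xi_0(t)=u(t-2)+Z\omega(t-1),\qquad\xi_j(t)=\xi_{j-1}(t-h)+E^\circ_jw(t-1).$$

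So, along each residue class of $t$ modulo $h$, the vector $\xi(t)$ follows the original system with inputs $\xi_0$. Since $x_{hj+2^q}(t)=\xi_j(t-2^q)$, condition (8) at time $t$ says that $\xi(t-2^q)\in U^q$ for every $q$.

Define $\lambda_{q,j}(t)=-\varepsilon_q\,\omega(t-1-hj-2^q)$. Suppose $t\ge n$ and the last $n$ inputs lie in $[-V,V]$. By (3), all coordinates up to $e_s$ are bounded by $R_s$, so $x(t)\in B$. The same formula gives

$$\left|\varepsilon_qx_{hj+2^q}(t)-\varepsilon_qu(t-2-hj-2^q)+Z\lambda_{q,j}(t)\right|\le\Lambda\|E^\circ\|_1,\tag{10}$$

$$\Big|x_{e_s}(t)-K_s\sum_q\lambda_{q,f_s(q)}(t)\Big|\le R_{s-1}=K_s/4.\tag{11}$$

*Small disturbances.* Let $c\le\frac34$, and apply the constant input $\varepsilon_1V$. For $j\in J_1$, (10) gives

$$\varepsilon_1x_{hj+2}\ge V-\tfrac34Z-\Lambda\|E^\circ\|_1\ge H+3.$$

So (8) fails at all times $t\ge n$, and $p^*(c)=0$.

*Upper bound.* Suppose $p^\circ=p^\circ(\Lambda)$ is finite, and take an eventually safe $p^\circ$-controller for the original system. Its late inputs lie in $[-H,H]$. By (3), clipping its early inputs to this interval preserves eventual safety.

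Simulate one copy of this closed loop on each residue class, driven by the corresponding values of $w$. This gives states $\eta(t)$ with

$$|\eta_0(t)|\le H,\qquad \eta_j(t)=\eta_{j-1}(t-h)+E^\circ_jw(t-1),$$

and $\eta(t)\in X^\circ$ for all late $t$. Choose $u(t-2)\in[-V,V]$ to bring $\xi_0(t)$ as close as possible to $\eta_0(t)$. This uses $\omega(t-1)$ and the values of $w$ up to time $t-1+h(p^\circ-1)$, so preview $hp^\circ+2$ is enough.

At late times $x(t)\in B$. Suppose that also $x(t)\in O$. By (9) and (11), every selection $f$ satisfies $\sum_q\lambda_{q,f(q)}(t)<k-\frac14$. Apply this to a selection that maximizes each term. It follows that some $q$ has

$$\lambda_{q,j}(t)\le1-\frac1{4k}\qquad\text{for all }j\in J_q.$$

Fix this $q$. Let $j\in J_q$ and $t'=t-hj-2^q$. The largest value of $\varepsilon_q\xi_0(t')$ that the input could produce is

$$V-Z\lambda_{q,j}(t)\ge V-Z+\frac Z{4k}=G\ge\varepsilon_q\eta_0(t').$$

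By the choice of input, $\varepsilon_q\xi_0(t')\ge\varepsilon_q\eta_0(t')$. Since $\xi$ and $\eta$ receive the same values of $w$, we obtain

$$\varepsilon_q\eta_j(t-2^q)\le\varepsilon_q\xi_j(t-2^q)<\theta_{q,j}.$$

This holds for all $j\in J_q$, so $\eta(t-2^q)\in U^q$, a contradiction. Hence $p^*(c)\le hp^\circ(\Lambda)+2$.

*Lower bound.* Let $1\le c\le\Lambda$, and take an eventually safe $p$-controller for the new system. The differences $2^q-2^{q'}$ with $q\ne q'$ are distinct nonzero integers in $(-h/2,h/2)$. We may therefore define

$$\omega(t-1)=\begin{cases}-\varepsilon_{q'}&\text{if }t\equiv2^q-2^{q'}\pmod h\text{ for some }q\ne q',\\0&\text{otherwise.}\end{cases}$$

Given a disturbance sequence $w^\circ(i)\in[-1,1]$ for the original system, set $w(h(i+1)-1)=w^\circ(i)$, and let $w$ vanish at all other times. Then $i\mapsto\xi(hi)$ is a trajectory of the original system with disturbance $w^\circ$ and input $u^\circ(i)=u(h(i+1)-2)$. This input depends on $w$ only up to time $h(i+1)+p-3$, hence only on $w^\circ(0),\dots,w^\circ(i+p-1)$. So $u^\circ$ is a $p$-controller.

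Fix $q$ and a late time $t=hi+2^q$. The recent inputs lie in $[-V,V]$ because the state stays in $B$. By the choice of $\omega$, for every $j$ we have $\lambda_{q,j}(t)=0$, and $\lambda_{q',j}(t)=1$ for all $q'\ne q$. By (11), $x_{e_s}(t)\le K_s(k-\frac34)$ for all $s$, so (9) holds. By (10), for $q'\ne q$ and $j\in J_{q'}$,

$$\varepsilon_{q'}x_{hj+2^{q'}}(t)\le V-Z+\Lambda\|E^\circ\|_1=-H-3<\theta_{q',j}.$$

Since $x(t)\in B\setminus O$, one of the inequalities (8) with index $q$ must fail. That is, $\xi(hi)\notin U^q$. This holds for every $q$, so $u^\circ$ is eventually safe and $p^\circ(1)\le p$. ∎

### Proof of Theorem 4

Apply Lemma 4 to the system of Lemma 3. The resulting dimension $n_0$ depends on neither $N$ nor $\Lambda$, and $N$ affects only the thresholds in (8). For $c\le\frac34$ we have $p^*(c)=0$. For $1\le c\le\Lambda$,

$$240\,T(N)\le p^*(c)\le240\cdot2^{k+1}(T(N)+1)+2,$$

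where $k$ is an absolute constant. ∎

### Proof of Corollary 1

The value $p^*(1)$ is finite exactly when $\mathcal M$ halts on $N$, which proves the first statement.

A computable bound on finite values of $p^*(1)$ would bound the finite values of $T(N)$. Running $\mathcal M$ for that many steps would then decide halting. This proves the second statement.

By Lemma 1, $p^*(c)$ is nondecreasing in $c$, so the bounds on $c_p$ follow from Theorem 4. They give $\lim_pc_p\le1$ if $\mathcal M$ does not halt on $N$, and $\lim_pc_p\ge\Lambda$ if it does. This proves the third statement. ∎
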